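\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tri}{\operatorname{tri}}

\title{\bf Deep learning with an unknown effective sample size:\\ exact rates and the limits of adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}:
This paper studies deep neural network estimators for regression and classification when the data are only assumed to satisfy a Bernstein-type inequality with effective sample size $\varphi(n)$.
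Kengne and Wade bounded the excess risk of estimators tuned with $\varphi(n)$, with a loss of $(\log\varphi(n))^\nu$, $\nu>3$.
Under the variance condition used in their proof, we construct an estimator that does not know $\varphi(n)$ and attains their rates with no logarithmic factor, on H\"older and composition H\"older classes and for every convex Lipschitz loss.
The same estimator adapts to the tail exponent of the inequality, to weaker variance conditions and to outliers.
For the Huber and logistic losses, matching lower bounds are proved for every regular function $\varphi$.
When the smoothness is also unknown, we determine up to a constant all the families of rates that one estimator can attain, and we show that deep networks attain each of them.

\section{Introduction}
Deep neural networks (DNN) are nearly minimax optimal in many regression and classification problems, from independent observations \cite{SH,OK22} as well as from dependent ones \cite{KFK,AK}.
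Kengne and Wade \cite{KW}, following \cite{Hang}, noticed that such results often use the dependence only through a Bernstein-type inequality in which $n$ is replaced by an effective sample size $\varphi(n)$. They derived convergence rates from this inequality.
However, $\varphi(n)$ is a feature of the unknown law of the process.
We ask which rate such an inequality permits exactly, and whether a network can reach it without being told which inequality holds.

\medskip
The observations $Z_i=(X_i,Y_i)$, $1\le i\le n$, come from a stationary process with values in $\cX\times\mathcal Y\subset\R^d\times\R$.
Given a loss $\ell:\R\times\mathcal Y\to[0,\infty)$ and a measurable $h:\cX\to\R$, put
\[
R(h)=\E\,\ell(h(X_0),Y_0),\qquad \widehat R_n(h)=\frac1n\sum_{i=1}^n\ell(h(X_i),Y_i),\qquad \cE(h)=R(h)-R(h^*).
\]
Here the target $h^*$ is a minimizer of $R$ over all measurable functions, assumed to exist and to have finite risk.
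A network of depth $L$ is a map $A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1$, where the $A_j$ are affine and $\sigma(v)=\max(v,0)$ acts on each coordinate.
We write $\cH_\sigma(L,N,B,F)$ for the networks with depth at most $L$, width at most $N$, parameters in $[-B,B]$ and sup-norm on $\cX$ at most $F$.

\medskip
The main results of \cite{KW} (Theorems 3.1 and 3.2, Corollary 3.4) bound the expected excess risk of a non-penalized and of a sparse-penalized estimator by a multiple of
\begin{equation}\label{old}
\varphi(n)^{-\frac{\kappa}{\kappa+p}}(\log\varphi(n))^\nu
\quad\text{and}\quad
\varphi(n)^{-\frac{\min(\kappa,2)}{2+p}}(\log\varphi(n))^\nu,\qquad \nu>3,
\end{equation}
on H\"older balls and on composition classes respectively.
Here $\kappa$ is the local growth exponent of the excess risk, and $p$ is the complexity exponent (\ref{defp}), equal to $d/s$ for a ball of smoothness $s$.
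The architectures and the penalty are functions of $\varphi(n)$, and no lower bound is given for a general $\varphi$.
The framework was extended to covariate shift in \cite{KO}, again with logarithmic losses.

For i.i.d.\ least squares regression, the logarithms were removed by Ou and B\"olcskei \cite{OB} for univariate Lipschitz functions and by Nagler \cite{Nagler} for all H\"older balls. The latter paper suggests the extension to the composition classes of \cite{NL}.
Under specific mixing conditions, bounds that avoid an effective sample size are obtained in \cite{DM}.
For Gaussian errors, \cite{CDM} derive penalties that involve the dependence, and propose to calibrate them by dimension jump algorithms.
These works do not give the minimax rate under a Bernstein-type inequality, and do not treat adaptation to it.

\medskip
We work with a scale of inequalities indexed by a tail exponent $a\ge1$, the case $a=1$ being that of \cite{KW}.
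We also use a variance exponent $\theta\in[0,1]$. The proof in \cite{KW} uses $\theta=1$, while $\theta=0$ is always valid (see Subsection \ref{sec:ass}).
Our contributions are the following.
\begin{enumerate}
\item \textbf{Bounds without logarithms and without knowledge of the dependence.}
A nested DNN estimator, which uses neither $\varphi$ nor $a$ nor $\theta$, satisfies
\[
\E\,\cE(\widehat h_n)\lesssim \varphi(n)^{-\frac{\kappa}{\kappa(2-\theta)+ap}}
\]
on H\"older and composition classes (Theorem \ref{thm:main}).
For $a=\theta=1$ this removes the logarithms from (\ref{old}). It also improves the second exponent whenever $\kappa\ne2$.
\item \textbf{Matching lower bounds.}
For the Huber and logistic losses with $\kappa=2$ and $\theta=1$, the minimax rate is exactly $\varphi(n)^{-2/(2+ap)}$ (Theorem \ref{thm:low}).
This holds for $a=1$ on H\"older balls and on composition classes under the usual dimension condition. It holds for $a>1$ as long as $a$ does not exceed a branching parameter of the class.
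\item \textbf{All simultaneously attainable rates.}
Consider any family of models $\lambda$, each with its own function class and its own inequality.
In the setting of item 2, one estimator can have risk $O(r_\lambda)$ on every model if and only if
\[
\max(r_\lambda,r_\mu)\gtrsim\varphi_\lambda(n)^{-2/(2+a_\lambda p_\mu)}\quad\text{for all }\lambda,\mu .
\]
A nested DNN estimator then does so (Theorem \ref{thm:adapt}).
Thus adaptation to the dependence is free, and so is adaptation to the smoothness, but doing both costs a power of $n$ in general.
\end{enumerate}
Table \ref{tab} compares the bounds on some examples.

\begin{table}[h!]
\centering
\caption{\it Bounds for $\kappa=2$, $\theta=1$. The last column is attained by one and the same estimator. The mixing conditions and the constants $\varrho,\vartheta$ are specified in Section \ref{sec:ex}.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.6}
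\begin{tabular}{lll}
\hline
Observations & From \cite{KW}, $\varphi$ known & Theorem \ref{thm:main}, $\varphi$ unknown\\
\hline
\textbf{(A4)} with $a=1$ & $\varphi(n)^{-\frac2{2+p}}(\log\varphi(n))^\nu$ & $\varphi(n)^{-\frac2{2+p}}$\\
\textbf{(A4)} with $a>1$ & $\varphi(n)^{-\frac2{2a+ap}}(\log\varphi(n))^\nu$ & $\varphi(n)^{-\frac2{2+ap}}$\\
I.i.d.\ or $\phi$-mixing & $n^{-\frac2{2+p}}(\log n)^\nu$ & $n^{-\frac2{2+p}}$\\
Exponential $\alpha$-mixing & $n^{-\frac2{2+p}}(\log n)^5$ & $((\log n)^2/n)^{\frac2{2+p}}$\\
Subexponential $\alpha$-mixing & $n^{-\frac{2\varrho}{(1+\varrho)(2+p)}}(\log n)^\nu$ & $((\log n)^\vartheta/n)^{\frac{2\varrho}{2\varrho+p}}$\\
\hline
\end{tabular}
\end{table}

Several ideas are borrowed.
Our selection rule belongs to the family of Lepski's method \cite{Lepski}, with thresholds set by the bias instead of the variance.
Liu and Gao \cite{LG} used such a reversal for density estimation under contamination. They also showed that, under arbitrary contamination, one cannot adapt to both its level and the smoothness.
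That correlated noise can be mistaken for signal is a classical observation, see \cite{OWY}.
Our approximation lemma is a version of the theorem of \cite{Nagler} for compositions, with uniform constants.
The lower bound uses the embedding of \cite{SH} and the moment argument of Bonami \cite{Bonami}. Related sign patterns on grids of bumps appear in \cite{EP} for an approximation problem.
Like the estimators of \cite{KW}, ours is defined by a global optimization, and we make no claim about its computational cost.

\medskip
Section \ref{sec:not} fixes the notations and hypotheses. The estimator and the results are in Section \ref{sec:main}, the examples in Section \ref{sec:ex}, and the proofs in Section \ref{sec:proofs}.

\section{Notations and assumptions}\label{sec:not}
\subsection{Some notations}
\begin{itemize}
\item $Pg=\E g(Z_0)$, $P_ng=n^{-1}\sum_{i=1}^ng(Z_i)$ and $g_h(x,y)=\ell(h(x),y)-\ell(h^*(x),y)$. Thus $\cE(h)=Pg_h$.
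\item $\cN(\cH,\eta)$ is the least number of sup-norm balls of radius $\eta$, centered in $\cH$, that cover $\cH$.
\item The symbols $\vee$ and $\wedge$ stand for maximum and minimum, and $v_+=v\vee0$.
\item For a cube $D$, $\mathcal C^\beta(D,A)$ is the set of functions $f$ such that, with $r=\lceil\beta\rceil$,
\[
\sum_{|\alpha|<r}\|\partial^\alpha f\|_\infty+\sum_{|\alpha|=r-1}\sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{|x-y|_\infty^{\beta-r+1}}\le A .
\]
\item A number $Q\ge3$ is fixed throughout. The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $Q$, the loss, the constants $\kappa,\theta,\cK_0,\cK_1,\cK_2,C_\star,c_\star$ below, and an upper bound for $a$. They never depend on $n$ or on $\varphi$.
\end{itemize}

\subsection{Some assumptions}\label{sec:ass}
\begin{itemize}
\item[\textbf{(A1)}:] $\cX=[0,1]^d$ and $\|h^*\|_\infty\le Q$.
\item[\textbf{(A2)}:] $\ell(\cdot,y)$ is $\cK_\ell$-Lipschitz for every $y$.
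\item[\textbf{(A3)}:] For some $\kappa\ge1$ and $\cK_0>0$, $\cE(h)\le\cK_0\|h-h^*\|_\infty^\kappa$ for all bounded measurable $h$.
\item[\textbf{(A4)}:] There are $a\ge1$, $\varphi(n)\in[1,n]$ and $C_\star,c_\star>0$ such that, whenever $Pg=0$, $Pg^2\le\gamma^2$ and $\|g\|_\infty\le b$,
\[
\PP(|P_ng|\ge u)\le C_\star\exp\Bigg\{-\Bigg(\frac{u^2\varphi(n)}{c_\star(\gamma^2+ub)}\Bigg)^{1/a}\Bigg\}\quad\text{for all }u>0 .
\]
\item[\textbf{(A5)}:] For some $\theta\in[0,1]$ and $\cK_1>0$, $Pg_h^2\le\cK_1\cE(h)^\theta$ whenever $\|h\|_\infty\le Q+1$ (with $0^0=1$).
\item[\textbf{(A6)}:] For some $\cK_2\ge0$, whenever $\|h\|_\infty\le Q$ and $\|h'-h\|_\infty\le\epsilon\le1$,
\[
\cE(h')\le\cE(h-\epsilon)+\cE(h+\epsilon)+\cK_2\epsilon^\kappa .
\]
\end{itemize}

The local condition \textbf{(A3)} of \cite{KW}, with radius $\varepsilon_0$, implies ours once $\cK_0$ is replaced by $\cK_0\vee\cK_\ell\varepsilon_0^{1-\kappa}$.
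Their \textbf{(A4)}, applied to $\pm g$, is ours with $a=1$.
Since only $u\le b$ matters, our \textbf{(A4)} with $a>1$ implies theirs with effective sample size $\varphi(n)^{1/a}$. This explains the second row of Table \ref{tab}.

Condition \textbf{(A5)} with $\theta=0$ follows from \textbf{(A1)} and \textbf{(A2)}.
With $\theta=1$ it is used in Step 1 of the proof of Theorem 3.1 of \cite{KW}. There it is obtained by replacing $P|g_h|$ with $Pg_h$.
As $g_h$ changes sign, that step needs a hypothesis, and we therefore state one.

Condition \textbf{(A6)} holds with $\cK_2=0$ for every convex loss, hence for the $L_1$, Huber and logistic losses considered in \cite{KW}.
Indeed, $\E[g_f(Z_0)\mid X_0]\ge0$ a.s.\ for each bounded $f$. Otherwise, replacing $h^*$ by $f$ where this fails would lower the risk.
Write $h'=w(h+\epsilon)+(1-w)(h-\epsilon)$ with $w:\cX\to[0,1]$.
Then $g_{h'}\le wg_{h+\epsilon}+(1-w)g_{h-\epsilon}$, and it suffices to condition on $X_0$.
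The same argument works when $\kappa\le2$ and $v\mapsto\ell(v,y)+\cK_2v^2$ is convex.
For $\kappa=1$, \textbf{(A6)} follows from \textbf{(A2)}.

\section{Excess risk bounds}\label{sec:main}
\subsection{The nested estimator and an oracle inequality}
For $k\ge0$, put
\[
\epsilon_k=2^{-k},\qquad \tau_k=\cK_0(2\epsilon_k)^\kappa .
\]
Let $\cH_1,\dots,\cH_K$ be nonempty sets of continuous functions bounded by $Q$, compact in the sup-norm.

\begin{Def}
A sequence $(h_1,\dots,h_k)\in\cH_1\times\dots\times\cH_k$, with $1\le k\le K$, is admissible if
\begin{align}
\widehat R_n(h_j-\epsilon_j)\vee\widehat R_n(h_j+\epsilon_j)&\le\min_{h\in\cH_j}\widehat R_n(h)+4\tau_j &&(1\le j\le k),\label{adm1}\\
\|h_j-h_{j-1}\|_\infty&\le\epsilon_j &&(2\le j\le k).\label{adm2}
\end{align}
The nested estimator $\widehat h_n$ is the last term of a longest admissible sequence. It is $0$ if there is no such sequence.
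\end{Def}
Ties are broken in any measurable way, which is possible by compactness.
Condition (\ref{adm2}) says that the bands $[h_j-\epsilon_j,h_j+\epsilon_j]$ are nested. Condition (\ref{adm1}) says that both edges of each band nearly minimize the empirical risk.
The last levels may be far too rich for the data. But they cannot leave the band of the last reliable level, so this level never has to be identified.

Define
\[
\Delta_k=\sup_{f\in\cH_k+\{-\epsilon_k,0,\epsilon_k\}}\Big\{|(P_n-P)g_f|-\tfrac12\cE(f)\Big\},\qquad
H_k=\log\Big(3\,\cN\big(\cH_k,\tau_k/(10\cK_\ell)\big)\Big).
\]

\begin{thm}\label{thm:oracle}
Assume \textbf{(A1)}--\textbf{(A3)} and \textbf{(A6)}. Let $0\le k\le K$ be such that
\begin{equation}\label{bias}
\min_{h\in\cH_j}\|h-h^*\|_\infty\le\epsilon_j/3\qquad(1\le j\le k).
\end{equation}
\begin{enumerate}
\item For every value of the sample, with $C_1=(30+\cK_2/\cK_0)\vee Q^\kappa$,
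\begin{equation}\label{path}
\cE(\widehat h_n)\le C_1\Big(\tau_k+2^\kappa\sum_{j=1}^k\tau_j\mathbf 1\{\Delta_j>\tau_j\}\Big).
\end{equation}
\item Assume also \textbf{(A4)} and \textbf{(A5)}, and let $c_0>0$ be the constant (\ref{c0}). If
\begin{equation}\label{budget}
H_j^a\le c_0\,\varphi(n)\,\tau_j^{2-\theta}\qquad(1\le j\le k),
\end{equation}
then $\E\,\cE(\widehat h_n)\lesssim\tau_k$.
\end{enumerate}
\end{thm}

\subsection{Excess risk bounds when the dependence is unknown}
\textbf{Class of composition H\"older functions.}
Following \cite{SH}, $\cG=\cG(q,\mathbf d,\mathbf t,\boldsymbol\beta,A)$ consists of the functions $f_q\circ\dots\circ f_0$ with
$f_i:[l_i,u_i]^{d_i}\to[l_{i+1},u_{i+1}]^{d_{i+1}}$.
Here $d_0=d$, $d_{q+1}=1$, $[l_0,u_0]=[0,1]$ and $|l_i|,|u_i|\le A$. Each coordinate of $f_i$ lies in $\mathcal C^{\beta_i}([l_i,u_i]^{d_i},A)$ and depends on at most $t_i$ variables, where $1\le t_i\le d_i$.
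Put
\begin{equation}\label{defp}
\beta_i^*=\beta_i\prod_{j>i}(\beta_j\wedge1),\qquad p=p(\cG)=\max_{0\le i\le q}\frac{t_i}{\beta_i^*}.
\end{equation}
The H\"older ball $\mathcal C^s(\cX,A)$ is the case $q=0$, $t_0=d$, $\beta_0=s$.
Let $\mathfrak G$ be the collection of the classes with $q,d_i\le Q$, $3\le A\le Q$ and $1/Q\le\beta_i\le Q$. Every composition class is contained in one of these when $Q$ is large.

\begin{lem}\label{lem:approx}
There are $L_0,N_0,B_0\ge1$, depending only on $Q$, such that the classes $\cH(L)=\cH_\sigma(L,N_0,B_0,Q)$ have the following properties.
\begin{enumerate}
\item If $h^*\in\cG\in\mathfrak G$, $p\ge p(\cG)$ and $0<\epsilon\le1$, some $h\in\cH(L_0\epsilon^{-p/2})$ satisfies $\|h-h^*\|_\infty\le\epsilon/3$.
\item $\log\cN(\cH(L),\eta)\lesssim L\big(L+\log(1/\eta)\big)$ for $L\ge1$ and $0<\eta\le1$.
\end{enumerate}
\end{lem}

Our main result involves the rate
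\[
\psi_n(\varphi,a,p)=\varphi(n)^{-\kappa/D},\qquad D=\kappa(2-\theta)+ap .
\]

\begin{thm}\label{thm:main}
Assume \textbf{(A1)}--\textbf{(A5)} and $h^*\in\cG\in\mathfrak G$, and let $p=p(\cG)$.
\begin{enumerate}
\item Assume \textbf{(A6)}. The nested estimator built on $\cH_k=\cH(L_02^{kp/2})$, $1\le k\le p^{-1}\log_2n$, satisfies
\begin{equation}\label{mainbound}
\E\big[R(\widehat h_n)-R(h^*)\big]\lesssim\psi_n(\varphi,a,p).
\end{equation}
This estimator depends only on the data, the loss, and $p,Q,\kappa,\cK_0$.
\item If $\varphi(n)$, $a$ and $\theta$ are known, \textbf{(A6)} is not needed. The bound (\ref{mainbound}) holds for the minimizer of $\widehat R_n$ over $\cH(L_02^{kp/2})$, where $k$ is the least integer with $2^{kD}>\varphi(n)$.
\end{enumerate}
\end{thm}

For $a=\theta=1$, the bound (\ref{mainbound}) reads
\[
\varphi(n)^{-\frac{\kappa s}{\kappa s+d}}\ \text{ on }\mathcal C^s(\cX,A),\qquad
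\max_{0\le i\le q}\varphi(n)^{-\frac{\kappa\beta_i^*}{\kappa\beta_i^*+t_i}}\ \text{ on }\cG(q,\mathbf d,\mathbf t,\boldsymbol\beta,A).
\]
The networks have bounded width, bounded parameters and depth at most $L_0\sqrt n$.
This architecture serves only to remove the logarithms. Adaptation comes from Theorem \ref{thm:oracle}, which applies to any architecture and activation function.

\subsection{Lower bounds}
Fix the loss and the constants $\kappa,\theta,\cK_0,\cK_1,\cK_2,C_\star,c_\star$.
Let $\cP(\cG,a,\varphi)$ be the set of laws of stationary ergodic processes that have their target in $\cG$ and satisfy \textbf{(A3)}--\textbf{(A6)}, with \textbf{(A4)} holding at every sample size.
We call $\varphi$ \emph{regular} if $1\le\varphi(n)\le n$, $\varphi(n)$ is non-decreasing and $\varphi(n)/n$ is non-increasing.

In the \emph{quadratic setting}, $\ell$ is the Huber loss (with $\mathcal Y=\R$) or the logistic loss $\log(1+e^{-yv})$ (with $\mathcal Y=\{\pm1\}$). Moreover $\kappa=2$, $\theta=1$, $\cK_0\ge1/2$, $C_\star\ge8$, $c_\star\ge16$, and $\cK_1$ exceeds a constant that depends only on $\ell$ and $Q$.

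The next definition counts how many copies of the hardest layer the later layers can combine.

\begin{Def}\label{def:order}
The class $\cG$ admits the order $m$ if there are an index $i$ with $t_i/\beta_i^*=p(\cG)$ and integers $1\le m_j\le t_j$ $(i<j\le q)$, with $m_j=1$ whenever $\beta_j>1$, such that
\[
m=m_{i+1}\cdots m_q,\qquad mt_i\le d_j\ \ (0\le j\le i),\qquad m_j\cdots m_q\le d_j\ \ (i<j\le q).
\]
\end{Def}
H\"older balls admit the order $1$. So do all the classes with $t_j\le\min(d_0,\dots,d_{j-1})$, which is the condition used for the lower bound of \cite{SH}.

\begin{thm}\label{thm:low}
Consider the quadratic setting. Let $\varphi$ be regular, and let $\cG\in\mathfrak G$ admit an order $m\ge a$.
For every $n$, there are a law $\PP_0\in\cP(\{0\},a,\varphi)$ and finitely many i.i.d.\ laws $\PP_\omega$ such that every estimator $\widetilde h_n$ satisfies
\begin{equation}\label{two}
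\E_0\,\cE(\widetilde h_n)\vee\max_\omega\E_\omega\,\cE(\widetilde h_n)\gtrsim\varphi(n)^{-2/(2+ap)}.
\end{equation}
The laws $\PP_\omega$ belong to $\cP(\cG,a',\varphi')$ for all $a'$ and $\varphi'$. In particular, with Theorem \ref{thm:main},
\[
\inf_{\widetilde h_n}\ \sup_{\cP(\cG,a,\varphi)}\E\,\cE(\widetilde h_n)\asymp\varphi(n)^{-2/(2+ap)} .
\]
\end{thm}
In these formulas each excess risk is that of the law under which the expectation is taken.

\subsection{Unknown smoothness and unknown dependence}
Let $\Lambda$ be any index set. For $\lambda\in\Lambda$, let $\cP_\lambda=\cP(\cG_\lambda,a_\lambda,\varphi_\lambda)$, where $\cG_\lambda\in\mathfrak G$ and $1\le a_\lambda\le Q$, and put $p_\lambda=p(\cG_\lambda)$.
Fix $n$ and desired risks $r_\lambda>0$, and define
\[
\Gamma=\sup_{\lambda,\mu\in\Lambda}\frac{\psi_n(\varphi_\lambda,a_\lambda,p_\mu)}{r_\lambda\vee r_\mu}.
\]
The numerator pairs the dependence of one model with the function class of another.

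\begin{thm}\label{thm:adapt}
Assume \textbf{(A1)} and \textbf{(A2)}.
\begin{enumerate}
\item If $\Gamma<\infty$, there are depths $L_1,\dots,L_K$ such that the nested estimator built on the classes $\cH(L_k)$ satisfies
$\sup_{\cP_\lambda}\E\,\cE(\widehat h_n)\lesssim\Gamma r_\lambda$ for all $\lambda$.
\item Consider the quadratic setting. Suppose that every $\varphi_\lambda$ is regular and that every $\cG_\mu$ admits an order at least $\sup_\lambda a_\lambda$. Then
\[
\inf_{\widetilde h_n}\ \sup_{\lambda\in\Lambda}\ \sup_{\cP_\lambda}\frac{\E\,\cE(\widetilde h_n)}{r_\lambda}\asymp\Gamma .
\]
\end{enumerate}
The implied constants depend neither on $\Lambda$ nor on the numbers $r_\lambda$.
\end{thm}

\begin{cor}\label{cor}
\begin{enumerate}
\item If $\varphi$, $a$ and the constants in the assumptions are known, one nested DNN estimator has risk $\lesssim\psi_n(\varphi,a,p(\cG))$ simultaneously on all $\cG\in\mathfrak G$.
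\item In Theorem \ref{thm:adapt}(2), let $a_\lambda=1$ and $\varphi_\lambda(n)=n^{\alpha_\lambda}$ with $0<\alpha_\lambda\le1$.
The minimax rates of all the models can be attained simultaneously if and only if no pair satisfies both $\alpha_\lambda<\alpha_\mu$ and $p_\lambda<p_\mu$.
If such a pair exists, every estimator loses a power of $n$ on one of these two models.
\end{enumerate}
\end{cor}
Part 1 is a counterpart of Corollary 3.4 of \cite{KW} without logarithms.
Part 2 shows that the knowledge of $p$ in Theorem \ref{thm:main}(1) cannot be replaced by cross-validation or by any other use of the data.

\section{Applications and examples}\label{sec:ex}
We take $\kappa=2$ and $\theta=1$ in this section. Under \textbf{(A1)}, these values are valid for the logistic loss.
They are also valid for the Huber loss with threshold $\delta_0$, if the noise $\xi=Y_0-h^*(X_0)$ is conditionally symmetric and $\PP(|\xi|\le\delta_0/2\mid X_0)$ is bounded away from $0$.
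In both cases the conditional risk is convex, has a $1$-Lipschitz derivative, and is strongly convex near its minimum.
Hence $\cE(h)\asymp\E(h-h^*)^2(X_0)$ for $\|h\|_\infty\le Q+1$, and one can take $\cK_0=1/2$ whatever the distribution.

\subsection{I.i.d., $\phi$-mixing and exponentially $\alpha$-mixing processes}
Condition \textbf{(A4)} holds with $a=1$ and $\varphi(n)=n$ for i.i.d.\ data, and for $\phi$-mixing data with $\sum_k\sqrt{\phi(k)}<\infty$ \cite{Samson}.
When the strong mixing coefficients decay exponentially, it holds for large $n$ with $a=1$ and $\varphi(n)=n/(\log n)^2$ \cite{MPR09,Hang}.
This gives the third and fourth rows of Table \ref{tab}.
The inequalities of \cite{Hang} for $\mathcal C$-mixing processes restrict a seminorm of $g$, so we cover these processes only when \textbf{(A4)} holds as stated.

\subsection{Subexponentially $\alpha$-mixing processes}
Suppose that $\alpha(k)\le\exp(-ck^\varrho)$ with $0<\varrho<1$. Let $g$ be as in \textbf{(A4)}, scaled so that $b=1$.
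By inequality (1.9) of \cite{MPR11}, there are $C,\eta>0$ such that, for $n\ge4$ and $x\ge C(\log n)^\eta$,
\[
\PP(n|P_ng|\ge x)\le(n+1)e^{-x^\varrho/C}+e^{-x^2/(C+CnV)},\qquad V=\sum_{k\in\Z}|\mathrm{Cov}(g(Z_0),g(Z_k))| .
\]
Each covariance with $k\neq0$ is at most $\gamma^2\wedge4\alpha(|k|)$ in absolute value. Thus $V=O(\gamma^2(\log n)^{1/\varrho}+1/n)$.

Put $\vartheta=\eta\vee(1/\varrho)$, $\varphi(n)=n/(\log n)^\vartheta$ and $w=u^2\varphi(n)/(\gamma^2+u)$. Then $x=nu\ge w(\log n)^\vartheta$.
If $w$ exceeds a large constant, the inequality applies. Its two terms are then at most $2e^{-w^\varrho/(2C)}$ and $e^{-c'w}$ for some $c'>0$.
Smaller values of $w$ are absorbed in $C_\star$.
So \textbf{(A4)} holds for large $n$ with $a=1/\varrho$, which gives the last row of Table \ref{tab}.
This improves the bound of \cite{KW} by a power of $n$. We do not claim that it is optimal within this mixing class, since Theorem \ref{thm:low} concerns all the processes that satisfy \textbf{(A4)}.

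\subsection{Binary trees of Lipschitz functions}
Let $\beta_i=1$, $t_i=2$ and $d_i=2^{q+1-i}$. Then $p=2$, and the class admits the order $d/2$ (take $i=0$ and $m_j=2$).
The minimax rate is therefore $\varphi(n)^{-1/(1+a)}$ for $1\le a\le d/2$.
At $a=1$ the exponent is free of $d$. At $a=d/2$ it equals $2/(2+d)$, the exponent of unstructured Lipschitz functions.
So the benefit of the composition structure depends on the tails in \textbf{(A4)}, and not only on the variance of the empirical means.

\subsection{Outliers}
Suppose that $n'$ observations are replaced by arbitrary points, chosen after seeing the sample.
Each $\Delta_j$ changes by at most $bn'/n$, where $b=2\cK_\ell(2Q+1)$.
The proof of Theorem \ref{thm:oracle}(2) bounds $\PP(\Delta_j>\tau_j/2)$ for the clean sample, so its conclusion persists if $\tau_k\ge2bn'/n$.
Adding this requirement to the choice of $k$ in the proof of Theorem \ref{thm:main}(1) gives
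$\E\,\cE(\widehat h_n)\lesssim\psi_n(\varphi,a,p)+n'/n$.
The estimator is unchanged and does not use $n'$.

\section{Proofs of the main results}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:oracle}}
Put $b=2\cK_\ell(2Q+1)$ and
\begin{equation}\label{c0}
c_0=\big[2^{a+4}c_\star(2\cK_1+b^{2-\theta})\big]^{-1}.
\end{equation}
We start with a standard covering argument.

\begin{lem}\label{lem:dev}
Under \textbf{(A1)}, \textbf{(A2)}, \textbf{(A4)} and \textbf{(A5)}, for all $u\ge\tau_k/2$,
\[
\PP(\Delta_k>u)\le C_\star\exp\Big\{H_k-2\big(c_0\varphi(n)(2u)^{2-\theta}\big)^{1/a}\Big\}.
\]
\end{lem}
\begin{proof}
Cover $\cH_k+\{-\epsilon_k,0,\epsilon_k\}$ by $e^{H_k}$ balls of radius $\tau_k/(10\cK_\ell)$ centered in this set.
The expression maximized in $\Delta_k$ is $\frac52\cK_\ell$-Lipschitz in $f$. On each ball it therefore differs from its value at the center by at most $\tau_k/4\le u/2$.
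So if $\Delta_k>u$, some center $f$ satisfies
\[
|(P_n-P)g_f|>v:=(u+\cE(f))/2 .
\]
We have $\|g_f-Pg_f\|_\infty\le b$, so this event is empty unless $v\le b$. In that case $vb\le b^{2-\theta}v^\theta$.
Moreover $\mathrm{Var}\,g_f(Z_0)\le2\cK_1v^\theta$ by \textbf{(A5)}.
Since $v\ge u/2$, the ratio in \textbf{(A4)} is at least
\[
\frac{\varphi(n)v^{2-\theta}}{c_\star(2\cK_1+b^{2-\theta})}\ge2^ac_0\varphi(n)(2u)^{2-\theta}.
\]
A union bound concludes.
\end{proof}

\noindent\textbf{Step 1: A long admissible sequence exists.}
Let $l\in\{0,\dots,k\}$ be the largest index such that $\Delta_j\le\tau_j$ for all $1\le j\le l$.
For such $j$ and all $f\in\cH_j+\{-\epsilon_j,0,\epsilon_j\}$,
\begin{equation}\label{sandwich}
\tfrac12\cE(f)-\tau_j\le P_ng_f\le\tfrac32\cE(f)+\tau_j .
\end{equation}
Let $h_j^*$ attain the minimum in (\ref{bias}).
By \textbf{(A3)}, the functions $h_j^*$ and $h_j^*\pm\epsilon_j$ have excess risk at most $\tau_j$. Hence $P_ng_f\le\frac52\tau_j$ for these three functions.
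On the other hand, $P_ng_f\ge-\tau_j$ for all $f\in\cH_j$. So $h_j^*$ satisfies (\ref{adm1}).
Also $\|h_j^*-h_{j-1}^*\|_\infty\le(\epsilon_j+\epsilon_{j-1})/3=\epsilon_j$.
Therefore $(h_1^*,\dots,h_l^*)$ is admissible when $l\ge1$.

\medskip\noindent\textbf{Step 2: The bound for a fixed sample.}
Let $l\ge1$. By Step 1, the sequence that defines $\widehat h_n$ has an $l$-th term $h_l$. By (\ref{adm1}) and (\ref{sandwich}),
\[
\tfrac12\cE(h_l\pm\epsilon_l)-\tau_l\le P_ng_{h_l^*}+4\tau_l\le\tfrac{13}2\tau_l ,
\]
so $\cE(h_l\pm\epsilon_l)\le15\tau_l$.
By (\ref{adm2}), $\|\widehat h_n-h_l\|_\infty\le\sum_{j>l}\epsilon_j=\epsilon_l$.
Then \textbf{(A6)} gives $\cE(\widehat h_n)\le C_1\tau_l$.
For $l=0$ the same bound follows from \textbf{(A3)}, because $\|\widehat h_n-h^*\|_\infty\le2Q$.
Finally, either $l=k$, or $\Delta_{l+1}>\tau_{l+1}$ and $\tau_l=2^\kappa\tau_{l+1}$. This proves (\ref{path}).

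\medskip\noindent\textbf{Step 3: The expectation.}
We may suppose that $k\ge1$. Put $x_j=(c_0\varphi(n)\tau_j^{2-\theta})^{1/a}$.
By (\ref{budget}), $x_j\ge H_j\ge1$ for $j\le k$. Lemma \ref{lem:dev} then gives $\PP(\Delta_j>\tau_j/2)\le C_\star e^{-x_j}$.
Since $\kappa(2-\theta)\ge1$, we have $x_{k-i}\ge2^{i/a}x_k\ge2^{i/a}$. Thus
\[
\sum_{j=1}^k\tau_j\,\PP(\Delta_j>\tau_j/2)\le C_\star\tau_k\sum_{i\ge0}2^{i\kappa}\exp(-2^{i/a})\lesssim\tau_k ,
\]
and part 2 follows from (\ref{path}). \qed

\subsection{Proof of Lemma \ref{lem:approx}}
The construction uses digit extraction \cite{BMM,Y18} and, as in \cite{Nagler}, stores finite differences of high order.
We give the details because Theorem \ref{thm:adapt} needs constants that are uniform in the smoothness.
In this subsection $O(\cdot)$ depends only on $Q$.

A \emph{program} is a sequence of steps acting on $O(1)$ real registers. A step either applies an affine map with $O(1)$ coefficients or replaces a register by its positive part.
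Since $v=v_+-(-v)_+$, a program of length $T$ is a network of depth $O(T)$ whose width and parameters are $O(1)$.
Absolute values, maxima and clipping take $O(1)$ steps. Multiplication by $S\ge1$ takes $O(\log(2S))$ steps.
Additive constants as large as $S$ may be used everywhere, at a total extra cost $O(\log(2S))$. To see this, divide the input and all additive constants by $S$, and multiply the output by $S$.

\medskip\noindent\textbf{Step 1: Reading a table.}
Let $(c_i)_{i\ge0}$ be integers and put $\nabla c_i=c_{i+1}-c_i$.
Suppose that $|c_i|\le S$ and $|\nabla^rc_i|\le W$, where $S\ge1$ and $r,W$ are positive integers of size $O(1)$.
We claim that a program of length $O(T+\log(2S))$ maps each $i\in\{0,\dots,T^2-1\}$ to $c_i$.

Write $i=uT+v$ with $0\le u,v<T$. Put $B=4W+2$ and
\[
y_u=\sum_{l=0}^{T-1}2\big(\nabla^rc_{uT+l}+W\big)B^{-l-1}\in[0,1).
\]
For any numbers $z_0,\dots,z_{T-1}$ bounded by $S'=2^rS+T$,
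\[
z_u=z_0+\sum_{w=1}^{T-1}(z_w-z_{w-1})\big\{(i-wT+1)_+-(i-wT)_+\big\}.
\]
We accumulate this sum divided by $S'$, and then multiply by $S'$.
In this way we compute, within the allowed length, $u$ (hence $v$), $y=y_u$, and $s_j=\nabla^jc_{uT}$ for $0\le j<r$.

The function $\chi(z)=\sum_{e=1}^{2W}\{(z-2e+1)_+-(z-2e)_+\}$ equals $e$ on $[2e,2e+1]$ for $e=0,\dots,2W$.
Repeat $T$ times the update
\[
e\leftarrow\chi(By),\qquad y\leftarrow By-2e,\qquad (s_0,\dots,s_{r-1})\leftarrow(s_0+s_1,\dots,s_{r-2}+s_{r-1},\,s_{r-1}+e-W).
\]
Each update reads the next digit. After $l$ updates, $s_j=\nabla^jc_{uT+l}$.
Along the way we compute $\max_{0\le l<T}\{c_{uT+l}-|2Sv-2Sl|\}$, forming $2Sv$ only once.
The terms with $l\ne v$ are at most $-S$, so this maximum is $c_i$. The claim follows.

\medskip\noindent\textbf{Step 2: One H\"older function.}
Let $f\in\mathcal C^\beta([0,1]^t,O(1))$, with $t\le Q$ and $1/Q\le\beta\le Q$, and let $r=\lceil\beta\rceil$.
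Extend $f$ across the face $x_1=0$ by $\sum_{j=1}^rb_jf(-x_1/j,x_2,\dots,x_t)$, where $\sum_jb_j(-1/j)^i=1$ for $0\le i<r$. Do the same across the other faces.
Then multiply by a fixed smooth cutoff and rescale.
We may thus assume that $f$ has H\"older norm $O(1)$ on $\R^t$, vanishes outside $[1/4,3/4]^t$, and has to be approximated on this cube.

Let $J\ge8r$ be an integer. Give $\mathbf k\in\{0,\dots,J-1\}^t$ the index $i=\sum_lk_lJ^{l-1}$, and let $c_i$ be an integer nearest to $J^\beta f(\mathbf k/J)$. Put $c_i=0$ for $i\ge J^t$.
If $i,\dots,i+r$ lie in one row of the grid, then $\nabla^rc_i=O(1)$, because an $r$-th difference of $f$ with step $1/J$ is $O(J^{-\beta})$.
Otherwise $c_i=\dots=c_{i+r}=0$, by the support condition.
Apply Step 1 with $T=\lceil J^{t/2}\rceil$, then scale and clip the output.
We get a program $\Phi$ of length $O(J^{t/2})$ such that $\Phi=O(1)$ on $\R^t$ and $|\Phi(\mathbf k)-f(\mathbf k/J)|\le J^{-\beta}$ on the grid.

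Let $\tri(z)=\mathrm{dist}(z,4\Z)$. For $|z|\le2^I$, it is computed by taking $|z|$ and applying the maps $z\mapsto2^j-|z-2^j|$ for $j=I-1,\dots,1$.
For $e\in\{0,1,2,3\}$, put
\[
U_e(z)=(1-\tri(z-e))_+,\qquad w_e(z)=\tri(z-e+1)-1\in[-1,1].
\]
Then $\sum_eU_e=1$. If $U_e(z)>0$, then $z-w_e(z)$ is the integer $k\equiv e\pmod4$ with $|z-k|<1$.
Let $\mathcal L_0,\dots,\mathcal L_{r-1}$ be the Lagrange polynomials of the nodes $0,\dots,r-1$. With $z=Jx$, define
\[
\widetilde f(x)=\sum_{\mathbf e\in\{0,\dots,3\}^t}\ \sum_{\mathbf j\in\{0,\dots,r-1\}^t}
\Phi\big((z_l-w_{e_l}(z_l)+j_l)_{l\le t}\big)\prod_{l=1}^tU_{e_l}(z_l)\,\mathcal L_{j_l}(w_{e_l}(z_l)).
\]
Let $x\in[1/4,3/4]^t$. Whenever $\prod_lU_{e_l}(z_l)\ne0$, the arguments of $\Phi$ are grid points at distance $O(1)$ from $z$.
Tensor Lagrange interpolation reproduces the Taylor polynomial of $f$ at $x$ of degree $r-1$. This polynomial is within $O(J^{-\beta})$ of $f$ at the nodes.
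Hence $|\widetilde f(x)-f(x)|=O(J^{-\beta})$.

Now $\widetilde f$ is a fixed polynomial in $O(1)$ bounded quantities, each computed in $O(J^{t/2})$ steps.
Let $\mathsf t(y)=1-|2y-1|$. On $[0,1]$, $y^2$ is within $4^{-I}$ of $y-\sum_{j=1}^I4^{-j}\mathsf t^{\circ j}(y)$, see \cite{Y17}.
By polarization, a product of bounded numbers is thus computed to accuracy $J^{-\beta}$ in $O(\log J)$ steps.
Consequently, for $0<\eta\le1$, a program of length $O(\eta^{-t/(2\beta)})$ approximates $f$ within $O(\eta)$.

The same holds on any cube $[l,u]^t\subset[-Q,Q]^t$.
If $(u-l)^{\beta\wedge1}\le\eta$, a constant suffices. Otherwise, rescaling to the unit cube costs $O(\log(2/\eta))$ steps.

\medskip\noindent\textbf{Step 3: Compositions.}
Let $h^*=f_q\circ\dots\circ f_0$ and $\eta_i=\eta^{\beta_i/\beta_i^*}$. Then $\eta_{i-1}^{\beta_i\wedge1}=\eta_i$ and $\eta_q=\eta$.
Approximate each coordinate of $f_i$ within $O(\eta_i)$, and clip it to $[l_{i+1},u_{i+1}]$.
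The uniform error $E_i$ after layer $i$ satisfies $E_i\le O(\eta_i)+AE_{i-1}^{\beta_i\wedge1}$, with $E_{-1}=0$. Thus $E_q=O(\eta)$.
The total length is $O\big(\sum_i\eta^{-t_i/(2\beta_i^*)}\big)=O(\eta^{-p(\cG)/2})$.
Since $p(\cG)=O(1)$, part 1 follows by taking for $\eta$ a small multiple of $\epsilon$.

\medskip\noindent\textbf{Step 4: Entropy.}
For each depth up to $L$, a network in $\cH(L)$ is described, after padding with zeros, by $O(L)$ parameters in $[-B_0,B_0]$.
Each layer is $O(1)$-Lipschitz, and all hidden values on $\cX$ are at most $e^{O(L)}$.
Changing the layers one at a time shows that moving all parameters by at most $\xi$ moves the function by at most $e^{O(L)}\xi$.
A parameter grid of mesh $\eta e^{-O(L)}$ gives part 2. \qed

\medskip
We record a consequence. If $p\ge1/Q$, which holds for all classes in $\mathfrak G$, then $k\lesssim2^{kp/2}$. Hence, for a constant $C_2\ge1$,
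\begin{equation}\label{Hk}
\cH_k=\cH(L_02^{kp/2})\quad\Longrightarrow\quad H_k\le C_22^{kp}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}
By Lemma \ref{lem:approx}, (\ref{bias}) holds at every level.
By (\ref{Hk}), there is a constant $c_1\in(0,1]$ such that (\ref{budget}) holds at level $j$ as soon as $2^{jD}\le c_1\varphi(n)$.
Let $k$ be the largest such $j\ge1$, or $k=0$ if there is none.
Since $D\ge p$ and $\varphi(n)\le n$, we have $k\le p^{-1}\log_2n$.
Since $2^{(k+1)D}>c_1\varphi(n)$, we have $\tau_k\lesssim\varphi(n)^{-\kappa/D}$.
Theorem \ref{thm:oracle}(2) gives part 1.

For part 2, let $\widetilde h$ be the empirical risk minimizer over $\cH_k=\cH(L_02^{kp/2})$, and let $h_k^*\in\cH_k$ be within $\epsilon_k/3$ of $h^*$. Then
\[
\tfrac12\cE(\widetilde h)-\Delta_k\le P_ng_{\widetilde h}\le P_ng_{h_k^*}\le\tfrac32\tau_k+\Delta_k ,
\]
so $\cE(\widetilde h)\le3\tau_k+4\Delta_k$.
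Here $2^{kD}\asymp\varphi(n)$, that is, $\varphi(n)\tau_k^{2-\theta}\asymp2^{kpa}$.
Lemma \ref{lem:dev} and (\ref{Hk}) show that, for a large constant $W$,
\[
\PP(\Delta_k>W\tau_k)\le C_\star\exp(-2^{kp})\lesssim\tau_k .
\]
As $\cE(\widetilde h)\le2Q\cK_\ell$, we get $\E\,\cE(\widetilde h)\lesssim\tau_k\lesssim\varphi(n)^{-\kappa/D}$. \qed

\subsection{Proof of Theorem \ref{thm:low}}
We construct a process with target $0$ that, over long stretches of time, is an i.i.d.\ sample with a random nonzero target.

\medskip\noindent\textbf{Step 1: Two-point responses.}
For the Huber loss with threshold $\delta_0$, put $y_0=\delta_0/2$, $\pi(v)=2v/\delta_0$ and $v_0=1\wedge(\delta_0/4)$.
For the logistic loss, put $y_0=1$, $\pi(v)=\tanh(v/2)$ and $v_0=1$.
In both cases $\pi$ is odd, $|\pi(v)|\le c_\pi|v|$ for a constant $c_\pi$, and $|\pi|\le1/2$ on $[-v_0,v_0]$.

Let $|v|\le v_0$, and let $Y=\pm y_0$ with probabilities $(1\pm\pi(v))/2$.
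The function $w\mapsto\E\ell(w,Y)$ is convex. Its derivative is $1$-Lipschitz and vanishes at $v$. Its second derivative is bounded below on $(v-v_0,v+v_0)$ by a positive constant.
So there is $c_\ell>0$ such that
\begin{equation}\label{curv}
c_\ell\big((w-v)^2\wedge1\big)\le\E\ell(w,Y)-\E\ell(v,Y)\le\tfrac12(w-v)^2\qquad(w\in\R).
\end{equation}

\noindent\textbf{Step 2: The targets.}
Take $i$ and $(m_j)$ from Definition \ref{def:order}. Write $t=t_i$, $\beta=\beta_i$ and $\beta^*=\beta_i^*$, so that $p=t/\beta^*$.
For a small constant $\zeta\in(0,1]$, put
\[
J=\big\lceil\varphi(n)^{1/(2\beta^*+at)}\big\rceil,\qquad M=J^t,\qquad \delta=\zeta^{\beta^*/\beta}J^{-\beta^*}.
\]
Note that $\beta^*/\beta\ge Q^{-Q}$. We can therefore choose $\zeta$, depending only on $Q$ and $\ell$, so that
\begin{equation}\label{delta}
\delta\le v_0,\qquad 3c_\pi^2\delta^2M^{-a}\varphi(n)\le e^{-2},\qquad \delta^2\gtrsim\varphi(n)^{-2/(2+ap)} .
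\end{equation}

Fix a smooth function with values in $[0,1]$, supported in $(0,1)^t$ and equal to $1$ on $[1/4,3/4]^t$.
Divide $[0,1]^t$ into $M$ cubes of side $1/J$, and let $\chi_1,\dots,\chi_M$ be the rescaled copies of this function on these cubes.
Split the first $mt$ coordinates of $x$ into groups $x^{(1)},\dots,x^{(m)}\in[0,1]^t$.
For $\omega=(\omega^1,\dots,\omega^m)\in(\{\pm1\}^M)^m$, define
\[
z_l(x)=\zeta J^{-\beta}\sum_{j=1}^M\omega_j^l\chi_j(x^{(l)}),\qquad
h_\omega(x)=\Big(\prod_{l=1}^m\sgn z_l(x)\Big)\Big(\min_{l\le m}|z_l(x)|\Big)^{\beta^*/\beta}.
\]

We check that $h_\omega\in\cG$. All unused coordinates of the layers are set to $0$.
The layers before $i$ copy the first $mt$ coordinates, and a coordinate function has H\"older norm at most $2$.
Layer $i$ outputs $z_1,\dots,z_m$. As the bumps have disjoint supports, these functions have $\beta$-H\"older norm $O(\zeta)$, which is at most $1$ for small $\zeta$.
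A layer $j>i$ splits its $m_j\cdots m_q$ active inputs into groups of size $m_j$, and applies to each group the map
\[
(v_1,\dots,v_{m_j})\in[-1,1]^{m_j}\longmapsto\Big(\prod_l\sgn v_l\Big)\big(\min_l|v_l|\big)^{\beta_j\wedge1}.
\]
If $\beta_j>1$, then $m_j=1$ and this map is the identity.
If $\beta_j\le1$, it has $\beta_j$-H\"older norm at most $3$. Indeed, $(\prod_l\sgn v_l)\min_l|v_l|$ is continuous and $1$-Lipschitz on each orthant, hence $1$-Lipschitz, and $v\mapsto\sgn(v)|v|^{\beta_j}$ has H\"older constant at most $2$.
The composition of these layers is $h_\omega$, and $A\ge3$.

For $\mathbf j\in\{1,\dots,M\}^m$, let $C_{\mathbf j}$ be the set of $x$ such that $x^{(l)}$ lies in cube number $j_l$ for every $l$. It has volume $M^{-m}$. We have
\begin{equation}\label{rankone}
h_\omega=\omega^1_{j_1}\cdots\omega^m_{j_m}\,\rho\quad\text{on }C_{\mathbf j},
\end{equation}
where $\rho=|h_\omega|$ does not depend on $\omega$. Moreover $\rho\le\delta$, with equality on a set of volume at least $2^{-d}$.

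\medskip\noindent\textbf{Step 3: The laws.}
Under $P_0$, let $X$ be uniform on $\cX$, and let $Y$ be uniform on $\{\pm y_0\}$ and independent of $X$.
Let $P_\omega$ have density $1+\sgn(y)\pi(h_\omega(x))$ with respect to $P_0$. By (\ref{rankone}), $P_0$ is the average of the $P_\omega$.
By (\ref{curv}), the targets of $P_0$ and $P_\omega$ are $0$ and $h_\omega$. The same inequality gives \textbf{(A3)} with $\cK_0=1/2$, and \textbf{(A5)} with $\theta=1$ and $\cK_1=\cK_\ell^2(2Q+1)^2/c_\ell$.
Condition \textbf{(A6)} holds by convexity.

Let $\PP_\omega$ be the i.i.d.\ law with marginal $P_\omega$.
Bernstein's inequality and the bound $2e^{-w}\le8\exp(-w^{1/a'})$ show that $\PP_\omega\in\cP(\cG,a',\varphi')$ for all $a'$ and $\varphi'$.

To define $\PP_0$, cut $\Z$ into blocks by a stationary renewal process whose spacings are uniform on $\{2n,2n+1\}$.
Give the blocks $I$ independent uniform labels $\omega(I)$.
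Given the blocks and the labels, draw the observations independently, with law $P_{\omega(I)}$ in block $I$.
The current label and the time left in the current block form a stationary, irreducible and aperiodic finite Markov chain.
So the observed process is stationary and ergodic, and its marginal is $P_0$.

\medskip\noindent\textbf{Step 4: $\PP_0$ satisfies (A4) at every sample size $N$.}
Let $P_0g=0$, $P_0g^2\le\gamma^2$, $\|g\|_\infty\le b$ and $u>0$. Define $\nu$ by
\[
\nu^a=\frac{u^2\varphi(N)}{16(\gamma^2+ub)} .
\]
We must show that $\PP_0(|P_Ng|\ge u)\le8e^{-\nu}$. This is trivial for $\nu<2$, so let $\nu\ge2$.

We work conditionally on the blocks. Let $w_I=|I\cap\{1,\dots,N\}|/N$. Since $\varphi$ is regular,
\begin{equation}\label{weights}
\sum_Iw_I^2\le\max_Iw_I\le1\wedge\frac{3n}N\le\frac{3\varphi(n)}{\varphi(N)} .
\end{equation}
Write $P_Ng=U+V$, with $V=\sum_Iw_IP_{\omega(I)}g$.
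Given the labels, $U$ is an average of $N$ independent centered variables, bounded by $2b$ and with variances at most $2\gamma^2$. Bernstein's inequality yields
\begin{equation}\label{U}
\PP_0(|U|\ge u/2)\le2\exp\Big(-\frac{Nu^2}{16\gamma^2+8ub/3}\Big)\le2e^{-\nu^a}\le2e^{-\nu}.
\end{equation}

We turn to $V$. By (\ref{rankone}) and since $\pi$ is odd,
\[
P_\omega g=\sum_{\mathbf j}T_{\mathbf j}\,\omega^1_{j_1}\cdots\omega^m_{j_m},\qquad
T_{\mathbf j}=\int g(x,y)\sgn(y)\,\pi(\rho(x))\,\mathbf 1_{C_{\mathbf j}}(x)\,dP_0 .
\]
The Cauchy--Schwarz inequality on each $C_{\mathbf j}$ gives
\begin{equation}\label{T}
\sum_{\mathbf j}T_{\mathbf j}^2\le c_\pi^2\delta^2M^{-m}\gamma^2 .
\end{equation}
For independent uniform signs $\xi_1,\dots,\xi_M$ and vectors $v_1,\dots,v_M$ of a Euclidean space,
\begin{equation}\label{khin}
\Big\|\,\big|\textstyle\sum_j\xi_jv_j\big|\,\Big\|_{L^\nu}^2\le(\nu\wedge M)\sum_j|v_j|^2 .
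\end{equation}
The factor $M$ comes from the Cauchy--Schwarz inequality. The factor $\nu$ comes from Khintchine's inequality $\|\sum_j\xi_jc_j\|_{L^\nu}^2\le\nu\sum_jc_j^2$ in each coordinate, and from the triangle inequality in $L^{\nu/2}$.

Write $P_\omega g=\langle\omega^1,G(\omega)\rangle$, where $G(\omega)\in\R^M$ depends only on $\omega^2,\dots,\omega^m$.
Apply (\ref{khin}) to each of these $m-1$ sign vectors in turn, conditionally on the remaining ones. This gives
\[
\big\|\,|G(\omega)|\,\big\|_{L^\nu}^2\le(\nu\wedge M)^{m-1}\sum_{\mathbf j}T_{\mathbf j}^2 .
\]
Next apply Khintchine's inequality to the signs $\omega^1(I)$ of all the blocks together:
\[
\|V\|_{L^\nu}^2\le\nu\,\Big\|\sum_Iw_I^2|G(\omega(I))|^2\Big\|_{L^{\nu/2}}
\le\nu(\nu\wedge M)^{m-1}\sum_Iw_I^2\sum_{\mathbf j}T_{\mathbf j}^2 .
\]
Since $1\le a\le m$, we have $\nu(\nu\wedge M)^{m-1}\le\nu^aM^{m-a}$. With (\ref{weights}), (\ref{T}) and (\ref{delta}),
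\[
\|V\|_{L^\nu}^2\le\frac{\nu^a\gamma^2}{\varphi(N)}\cdot3c_\pi^2\delta^2M^{-a}\varphi(n)\le\frac{u^2}{16e^2}.
\]
Markov's inequality gives $\PP_0(|V|\ge u/2)\le e^{-\nu}$. Together with (\ref{U}), this proves \textbf{(A4)}. Hence $\PP_0\in\cP(\{0\},a,\varphi)$.

\medskip\noindent\textbf{Step 5: Conclusion.}
A block starts at any given time with probability $1/(2n+1/2)$.
So $1,\dots,n$ lie in a single block with probability at least $1/2$.
Given this event, the law of the sample under $\PP_0$ is the average of the laws $P_\omega^{\otimes n}$.

Let $\cE_0$ and $\cE_\omega$ be the excess risks under $P_0$ and $P_\omega$.
Where $\rho(x)=\delta$, any real number is at distance at least $\delta/2$ from $0$ or from $h_\omega(x)$.
By (\ref{curv}), every $h$ thus satisfies $\cE_0(h)+\cE_\omega(h)\ge c_\ell2^{-d-2}\delta^2$. Therefore
\[
2\,\E_0\cE_0(\widetilde h_n)+\max_\omega\E_\omega\cE_\omega(\widetilde h_n)
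\ge2^{-mM}\sum_\omega\E_\omega\big[\cE_0(\widetilde h_n)+\cE_\omega(\widetilde h_n)\big]\ge c_\ell2^{-d-2}\delta^2 .
\]
With (\ref{delta}), this is (\ref{two}). The last assertion of the theorem follows because $0\in\cG$. \qed

\subsection{Proof of Theorem \ref{thm:adapt}}
\textbf{Step 1: Upper bound.}
Replacing $r_\lambda$ by $\Gamma r_\lambda$, we may suppose that $\Gamma=1$. Then
\begin{equation}\label{pair}
\varphi_\lambda(n)\,(r_\lambda\vee r_\mu)^{2-\theta+a_\lambda p_\mu/\kappa}\ge1\qquad\text{for all }\lambda,\mu .
\end{equation}
In particular $r_\lambda\ge1/n$. For a constant $W\ge1$, let
\[
\Lambda_k=\{\mu\in\Lambda:\ Wr_\mu\le\epsilon_k^\kappa\},\qquad k\ge1 .
\]
These sets decrease and are eventually empty. Let $K$ be the number of nonempty ones. For $k\le K$, put
\[
\bar p_k=\sup_{\mu\in\Lambda_k}p_\mu,\qquad L_k=L_02^{k\bar p_k/2}.
\]

Fix $\lambda$ and a law in $\cP_\lambda$. Let $k$ be the largest index with $\lambda\in\Lambda_k$, or $k=0$ if there is none.
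Let $1\le j\le k$. Then $\bar p_j\ge p_\lambda$, so (\ref{bias}) holds by Lemma \ref{lem:approx}.
For $\mu\in\Lambda_j$ we have $r_\lambda\vee r_\mu\le\epsilon_j^\kappa/W$. The exponent in (\ref{pair}) is at least $1$, so
\[
2^{ja_\lambda p_\mu}\le W^{-1}\varphi_\lambda(n)\,\epsilon_j^{\kappa(2-\theta)}.
\]
Take the supremum over $\mu\in\Lambda_j$ and use (\ref{Hk}). We obtain
\[
H_j^{a_\lambda}\le C_2^QW^{-1}\varphi_\lambda(n)\,\epsilon_j^{\kappa(2-\theta)} .
\]
This implies (\ref{budget}) if $W$ is a large enough constant, independent of $\lambda$.
Theorem \ref{thm:oracle}(2) then gives $\E\,\cE(\widehat h_n)\lesssim\tau_k$. Finally $\tau_k\lesssim r_\lambda$, because $\lambda\notin\Lambda_{k+1}$.

\medskip\noindent\textbf{Step 2: Lower bound.}
Suppose that an estimator has risk at most $Cr_\lambda$ on $\cP_\lambda$ for every $\lambda$.
Fix $\lambda$ and $\mu$, and apply Theorem \ref{thm:low} to $(\cG_\mu,a_\lambda,\varphi_\lambda)$.
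Then $\PP_0\in\cP_\lambda$, since $0\in\cG_\lambda$, and every $\PP_\omega$ belongs to $\cP_\mu$.
By (\ref{two}), $C(r_\lambda\vee r_\mu)\gtrsim\psi_n(\varphi_\lambda,a_\lambda,p_\mu)$. Hence $C\gtrsim\Gamma$. \qed

\subsection{Proof of Corollary \ref{cor}}
In both parts take $r_\lambda=\psi_n(\varphi_\lambda,a_\lambda,p_\lambda)$.
In part 1, $\Lambda=\mathfrak G$ and the numerator in $\Gamma$ equals $r_\mu$, so $\Gamma=1$.
In part 2 the numerator is $n^{-2\alpha_\lambda/(2+p_\mu)}$.
It is at most $r_\lambda$ if $p_\mu\le p_\lambda$, and at most $r_\mu$ if $\alpha_\lambda\ge\alpha_\mu$.
In the remaining case it exceeds both $r_\lambda$ and $r_\mu$ by a positive power of $n$.
Theorem \ref{thm:adapt} concludes. \qed

\end{document}
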